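# Steady states and exact relaxation rate of a GKP qubit stabilized by two dissipation channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve, by means of a planar stochastic flow, the two-dissipator Lindblad equation introduced by Robin, Rouchon and Sellem to stabilize a Gottesman-Kitaev-Preskill (GKP) qubit. The lattice parameter is $\eta=\sqrt\pi$, the regularization parameter is $\epsilon$, and no external noise is included. For $0<\epsilon\eta\le2$, we prove that every state converges in trace norm and that the steady states form a segment. Finite-energy states converge exponentially. The optimal rate is the lowest eigenvalue of an explicit magnetic Laplacian, and it lies between $\epsilon^3/(2\eta(1+\epsilon\eta)^4)$ and $\epsilon^3/(2\eta)$. Apart from two logical modes decaying at this rate, the solution relaxes at rate at least $\epsilon\eta/5$. We also prove that a finite initial energy stays bounded if and only if $\epsilon\eta<2$.

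## 1 INTRODUCTION

The GKP code [1] stores a qubit in grid states of one harmonic oscillator. Engineered dissipation can confine the oscillator near these states, and schemes with four dissipators were studied in [2, 3, 4]. Robin, Rouchon and Sellem [5] recently proposed a scheme with two. They derive an energy bound for small $\epsilon$. They also prove a spectral gap, with an unspecified constant, for the one-dimensional operator governing the periodic observables $f(2\eta\mathbf q)$. The link with the Lindblad equation is formal there, and these observables determine neither the state nor its logical content. For dissipative cat qubits, by contrast, the slow modes of the full generator have been analyzed rigorously [6].

Here we extend the convergence result of [5] from periodic observables to the whole density operator, with the optimal rate. For $\eta=\sqrt\pi$, $0<\epsilon\eta\le2$ and finite initial energy, Theorem 2 gives, in trace norm,

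$$\rho_t=\rho_\infty+e^{-\Gamma t}(c_X\tau_X+c_Z\tau_Z)+O(e^{-\epsilon\eta t/5}),\qquad \Gamma=\frac{\epsilon^3}{2\eta}\big(1+O(\epsilon)\big).$$

The limit $\rho_\infty$ depends on the initial state through exactly one real number, the expectation of the logical $Y$ operator times the photon-number parity. The two other logical coordinates are lost at rate $\Gamma$, even without noise. We also make the energy bound rigorous when $\eta^2/\pi$ is an integer, and find its exact threshold (Theorem 1).

Several tools are borrowed. The optimal one-dimensional Poincaré constant is a known result on Cauchy measures [7]. The subsystem decomposition comes from [8, 9], and was applied to a thermal GKP model in [10]. We use linear stochastic unravellings (see [11]), gradient intertwining [12], forward-backward martingales [13], and a two-norm inequality in the style of [14]. The new observation is that, after a reflection, each logical component of the state has a closed equation on its diagonal, and that this diagonal controls the whole component.

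Sec. 2 sets up the subsystem decomposition and Sec. 3 solves the equation. The energy is treated in Sec. 4 and convergence in Sec. 5. Sec. 6 shows that another value of $\eta$ conserves a qubit exactly. Two technical proofs are in the Appendix. Throughout, $C$ denotes absolute constants.

## 2 Gottesman-Kitaev-Preskill spaces

Let $[\mathbf q,\mathbf p]=i$ and $\mathbf N=(\mathbf q^2+\mathbf p^2-1)/2$. The energy of a state is $\mathcal N(\rho)=\operatorname{Tr}((\mathbf N+\frac12)\rho)$. We assume that $d=2\eta^2/\pi$ is an even integer, the qubit being $d=2$. Set $b=\eta^{-2}\le1/\pi$ and $\Omega=(-\frac\pi2,\frac\pi2)^2$.

Write wavefunctions $\psi$ in the variable $\eta q$. By Parseval's identity, the Zak transform

$$\Psi_l(x,y)=\pi^{-1/2}e^{-ibxy/2}\sum_{n\equiv l\ (\mathrm{mod}\ d)}e^{-ib\pi ny}\,\psi(x+n\pi),\qquad l\in\mathbb Z/d\mathbb Z,$$

is unitary from $L^2(\mathbb R)$ onto $\mathbb C^d\otimes L^2(\Omega)$. Schwartz vectors become smooth on $\overline\Omega$, and all elements of $\mathbb C^d\otimes C_c^\infty(\Omega)$ are Schwartz vectors. Define $(Z\Psi)_l=(-1)^l\Psi_l$ and $(X\Psi)_l=\Psi_{l+d/2}$. Substitution gives

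$$e^{i\eta\mathbf q}=Z\otimes e^{ix},\quad e^{i\eta\mathbf p}=X\otimes e^{iy},\quad \frac{i\mathbf p}\eta=\partial_x+\frac{iby}2,\quad-\frac{i\mathbf q}\eta=\partial_y-\frac{ibx}2.\tag{1}$$

The stabilizers are thus $e^{2ix}$ and $e^{2iy}$, and the ideal code sits at $x=y=0$. For $d=2$, the matrices $Z$, $X$ and $Y=-iZX$ are the logical observables of [5], and the parity $\Pi=e^{i\pi\mathbf N}$ acts by $(x,y)\mapsto(-x,-y)$.

Put $\gamma_\pm\Psi(y)=e^{\mp ib\pi y/4}\Psi(\pm\frac\pi2,y)$. A vector lies in the domain of $\mathbf p$ exactly when $\partial_x\Psi\in L^2$ and $\psi$ has no jump between consecutive cells. The last condition reads

$$\gamma_+\Psi_l=\gamma_-\Psi_{l+1}\quad\text{for all }l.\tag{2}$$

For a unit vector, Eq. (1) and the one-dimensional Sobolev inequality give

$$\|\Psi\|_{H^1(\Omega)}^2+\sup_x\int|\Psi|^2dy+\sup_y\int|\Psi|^2dx\le C\,\mathcal N(|\psi\rangle\langle\psi|).\tag{3}$$

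## 3 TWO-DISSIPATOR DYNAMICS

The equation of [5] is

$$\frac{d\rho}{dt}=\mathcal L(\rho)=\sum_{j=1}^2\Big(\mathbf M_j\rho\mathbf M_j^\dagger-\tfrac12\{\mathbf M_j^\dagger\mathbf M_j,\rho\}\Big),\tag{4}$$

$$\mathbf M_1=\sin(\eta\mathbf q)+i\epsilon\cos(\eta\mathbf q)\mathbf p,\qquad\mathbf M_2=\sin(\eta\mathbf p)-i\epsilon\cos(\eta\mathbf p)\mathbf q.$$

A *solution* is a trace-norm continuous family of trace-class operators such that $\frac d{dt}\operatorname{Tr}(O\rho_t)=\operatorname{Tr}(\mathcal L^*(O)\rho_t)$ for all $O=|\psi\rangle\langle\psi'|$ with $\psi,\psi'$ Schwartz.

Set $h=\epsilon\eta$, $\beta=1+h/2$ and $\lambda=h(2-h)$. Let $g\propto(\cos x\cos y)^{1/h}$ be normalized in $L^2(\Omega)$, and let $\mu=g^2dx\,dy=\nu\otimes\nu$. For small $h$, the vectors of $\mathbb C^d\otimes g$ are grid states whose peaks have width of order $\sqrt h$.

We write $\Psi=g\phi$ and work in $L^2(\mu)$, with norm $\|\cdot\|$, so that $g$ becomes the constant function $1$. We use the coordinates $z=(z^1,z^2)=(u,v)\in\mathbb R^2$ defined by $\tanh u=\sin x$ and $\tanh v=\sin y$. Then $\partial_u=\cos x\,\partial_x$ and $\nu(du)\propto(\cosh u)^{-2\beta/h}du$. With

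$$A_1=\tfrac b2\,y\cos x,\qquad A_2=-\tfrac b2\,x\cos y,\qquad\nabla_j=\partial_j+iA_j,$$

Eq. (1) yields

$$\mathbf M_1=Z\otimes h\nabla_1,\qquad\mathbf M_2=X\otimes h\nabla_2,\qquad(h\nabla_j)^\dagger=-h\nabla_j+2\beta\tanh z^j.\tag{5}$$

Let $W$ be a planar Brownian motion, and consider the flow and phase

$$dz_t^j=h\,dW_t^j-h\beta\tanh z_t^j\,dt,\qquad\alpha_t=\sum_j\int_0^tA_j(z_r)\circ dz_r^j .\tag{6}$$

The coefficients and all their derivatives are bounded. Hence $z_t=\Phi_t(z_0)$ and $\alpha_t$ are smooth in $z_0$, and Eq. (6) may be differentiated in $z_0$ [15]. We write $\mathbb E$ for expectation over $W$, and $\mathbb E_\mu$ when $z_0$ is also drawn from $\mu$, independently. Under $\mathbb E_\mu$, the processes $u$ and $v$ are independent, stationary and reversible.

Define $T_t^\pm\phi=e^{\pm i\alpha_t}\,\phi\circ\Phi_t$. Since $\mathbb E\|T_t^\pm\phi\|^2=\|\phi\|^2$, the formula

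$$\mathcal S_t^\pm(|\phi\rangle\langle\chi|)=\mathbb E\,|T_t^+\phi\rangle\langle T_t^\pm\chi|$$

defines contractions of the trace class. They form semigroups by the Markov property.

A matrix $B$ on $\mathbb C^d$ has *signature* $s\in\{\pm\}^2$ if $ZBZ=s_1B$ and $XBX=s_2B$. The two conjugations commute, so such matrices span all matrices. Let $R_s\phi(u,v)=\phi(s_1u,s_2v)$. For $a,c\in\{0,1\}$, let $T_t^{ac}$ be the part of $T_t^+$ with parity $(-1)^a$ under $W^1\to-W^1$ and $(-1)^c$ under $W^2\to-W^2$.

**Proposition 1** (Explicit solution). *For $d$ even and $\epsilon>0$, Eq. (4) has a unique solution for each trace-class initial value. It is given by the quantum channel*

$$\rho_t=\sum_{a,c}\mathbb E\big[K_t^{ac}\rho_0K_t^{ac\dagger}\big],\qquad K_t^{ac}=Z^aX^c\otimes T_t^{ac}.\tag{7}$$

*If $B$ has signature $s$, this channel acts by*

$$B\otimes\xi\ \longmapsto\ B\otimes\mathcal S_t^{s_1s_2}(\xi R_s)R_s.\tag{8}$$

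The proof is in Appendix A.

The *diagonal* of a trace-class operator $\xi=\sum|\phi_n\rangle\langle\chi_n|$ is the function $\operatorname{diag}\xi=\sum\phi_n\overline{\chi_n}$. Its $L^1(\mu)$ norm is at most the trace norm $\|\xi\|_1$. By definition of $\mathcal S_t^\pm$, it evolves autonomously:

$$\operatorname{diag}\mathcal S_t^\pm\xi=Q_t^\pm\operatorname{diag}\xi,\qquad Q_t^+f=\mathbb E f(z_t),\qquad Q_t^-f=\mathbb E\big[e^{2i\alpha_t}f(z_t)\big].\tag{9}$$

Matrices of signature other than $(+,+)$ are traceless. So the joint law of $(x,y)$ in the state $\rho_t$ has density $f_t=Q_t^+f_0$ with respect to $\mu$.

We now estimate the flow in the variable $u$. Exchanging $u$ and $v$ only changes the sign of $A$, so the same bounds hold in $v$. Put

$$J_t=\frac{\partial u_t}{\partial u_0}=\exp\Big(-h\beta\int_0^t\operatorname{sech}^2u_r\,dr\Big),\qquad k_t=\frac{\partial x_t}{\partial u_0}=J_t\operatorname{sech}u_t,\qquad I_t=\int_0^tk_r\,dy_r.$$

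Integrating the derivatives of $J_t^2$ and $J_t$, and using Cauchy–Schwarz for the second bound, we get

$$\int_0^tk_r^2\,dr\le\frac1{2h},\qquad\Big(\int_0^tk_r\,dr\Big)^2\le\frac1h\int_0^tJ_r\,dr.\tag{10}$$

**Lemma 1** (Flow estimates). *For all $h>0$,*

$$\mathbb E[J_t\cosh u_t]=e^{-ht}\cosh u_0,\quad\mathbb E[J_t^2\cosh^2u_t]\le e^{-\lambda t}\cosh^2u_0,\quad\mathbb E\cosh u_t\le e^{-ht}\cosh u_0+\beta,\tag{11}$$

$$\partial_1\alpha_t=J_tA_1(z_t)-A_1(z_0)-bI_t.\tag{12}$$

*If $\mathcal G_t$ is the $\sigma$-algebra generated by $v_t$ and the path of $u$, then*

$$\mathbb E_\mu[I_t^2\mid\mathcal G_t]^{1/2}\le h\Big(\int_0^tk_r^2dr\Big)^{1/2}+\frac{h(1+h)}2\int_0^tk_r\,dr,\qquad\mathbb E_\mu I_t^2\le\frac h2.\tag{13}$$

*Proof.* By Itô's formula, $\cosh u_t$ has drift $-h\cosh u_t+h\beta\operatorname{sech}u_t$, and $G_t=J_t\cosh u_t$ solves

$$dG_t=-hG_t\,dt+hG_t\tanh u_t\,dW_t^1.\tag{14}$$

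The local martingales are martingales because $|u_t-u_0|\le h|W_t^1|+h\beta t$. This gives Eq. (11). Differentiating $\alpha_t=\frac b2(x_ty_t-x_0y_0)-b\int_0^tx_r\,dy_r$ gives Eq. (12).

For Eq. (13), condition on the path of $u$, so that $k$ is a deterministic continuous function. We have

$$dy_r=h\cos y_r\,dW_r^2-h(1+h)\sin y_r\cos y_r\,dr.$$

By reversibility, $\hat y_r=y_{t-r}$ solves the same equation with a Brownian motion independent of $\hat y_0=y_t$. Moreover $I_t=-\int_0^tk_{t-r}\,d\hat y_r$, as one sees by approximating $k$ uniformly by step functions. The Itô isometry, applied to this expression, gives the first bound. When the forward and backward expressions of $I_t$ are averaged, their drifts cancel. This leaves $\mathbb E_\mu I_t^2\le h^2\,\mathbb E_\mu\int k_r^2dr\le h/2$. ∎

**Lemma 2** (Mixing in $L^1$). *For all $h>0$ and $f\in W^{1,1}(\mu)$,*

$$\|Q_t^+f-\mu(f)\|_{L^1}\le\sqrt{\pi h}\,\sum_j\int|\partial_jf|\,\min(1,e^{-ht}\cosh z^j)\,d\mu.\tag{15}$$

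*In particular, $Q_t^+f\to\mu(f)$ in $L^1(\mu)$ for every $f\in L^1(\mu)$.*

*Proof.* The density $n(u)$ of $\nu$ is even and log-concave, and $1/n(0)=\int_{-\pi/2}^{\pi/2}\cos^{2/h}x\,dx\le\sqrt{\pi h}$. The ratio $\nu([u,\infty))/n(u)$ is nonincreasing, hence at most $\frac12\sqrt{\pi h}$ for $u\ge0$. Therefore

$$\int|F-\nu(F)|\,d\nu\le2\int|F-F(0)|\,d\nu\le\sqrt{\pi h}\int|F'|\,d\nu.$$

Apply this in each variable to $Q_t^+f$, with $f\in C_c^\infty$. By reversibility,

$$\int|\partial_1Q_t^+f|\,d\mu\le\mathbb E_\mu\big[J_t|\partial_1f(z_t)|\big]=\int|\partial_1f|\;\mathbb E[J_t]\,d\mu.$$

Eq. (11) gives $\mathbb E J_t\le\min(1,e^{-ht}\cosh u_0)$. Both claims follow by density. ∎

## 4 A priori estimates

**Theorem 1** (Energy). *Let $d$ be even and let $\rho_0$ be a state. If $h<2$, put $\kappa=bh\big(1+(1+h)\lambda^{-1/2}\big)$. Then*

$$\mathcal N(\rho_t)^{1/2}\le e^{-\lambda t/2}\mathcal N(\rho_0)^{1/2}+\eta\sqrt{\frac{1+\kappa^2}\lambda},\qquad\liminf_{t\to\infty}\mathcal N(\rho_t)\ge\frac{\eta^2}\lambda.\tag{16}$$

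*If $h\ge2$, then $\mathcal N(\rho_t)\to+\infty$.*

The proof is in Appendix B. The exponent $\lambda=2\epsilon\eta(1-\epsilon\eta/2)$ is the endpoint of the range obtained formally in [5, Theorem 1]. Since $\kappa^2=O(\epsilon)$, the two bounds match as $\epsilon\to0$. For finite-energy initial states, the long-time energy is thus $\frac\eta{2\epsilon}(1+O(\epsilon))$.

## 5 Convergence of observables and of states

In this section $\eta=\sqrt\pi$ and $0<h\le2$.

### 5.1 Periodic observables

We use the following case of [7, Theorem 3.1]. For $a\ge3/2$ and the probability measure $m\propto(1+w^2)^{-a}dw$ on $\mathbb R$, the largest $c$ such that $c\operatorname{Var}_mF\le\int(1+w^2)|F'|^2dm$ for all $F\in C_c^\infty$ is $2(a-1)$. Take $w=\sinh u$ and $a=1+1/h$, and tensorize. This gives the optimal inequality

$$\operatorname{Var}_\mu f\le\frac h2\sum_j\|\partial_jf\|^2,\qquad f\in H^1(\mu).\tag{17}$$

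Equivalently, $Q_t^+$ has spectral gap exactly $h$.

*Remark.* On functions of $\theta=2x$, the generator of $Q_t^+$ is $h^2(1+\cos\theta)\partial_\theta^2-h(1+h)\sin\theta\,\partial_\theta$. The terms in $h^2$ are half of those in [5, Eq. (8)], whose derivation treats $\mathbf M_1^\dagger[f(2\eta\mathbf q),\mathbf M_1]$ as Hermitian. Our coefficients agree with [5, Eq. (40)]. The parameter of [5] should thus read $\sigma=h/(1+h)$. Theorem 2 of [5] is unaffected. Its range becomes $h<1$, and its best constant is $C_\sigma=h$ by Eq. (17).

**Proposition 2** (Periodic observables). *For every finite-energy state $\rho_0$,*

$$\|f_t-1\|_{L^1}\le Ch^{-1/2}\mathcal N(\rho_0)\,(1+ht)\,e^{-ht}.$$

*No exponential rate larger than $h$ holds for all such states.*

*Proof.* By convexity, take $\rho_0$ pure, so that $f_0=|\phi|^2$ with $\phi=\Psi/g$. We have

$$g\,\partial_1\phi=h^{-1}\sin x\,\Psi+\cos x\,\partial_x\Psi.\tag{18}$$

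The integral with $j=1$ in Eq. (15) is therefore at most

$$\frac2h\int_\Omega|\Psi|^2\min\Big(1,\frac{e^{-ht}}{\cos x}\Big)+2e^{-ht}\int_\Omega|\Psi||\partial_x\Psi|,$$

and similarly for $j=2$. Use Eq. (3) and $\int\min(1,e^{-ht}/\cos x)\,dx\le C(1+ht)e^{-ht}$.

Let $\gamma>h$. By density, some $f\in C_c^\infty$ has a spectral measure charging $[h,\gamma)$. Then $\langle f,Q_t^+f-\mu(f)\rangle$ is not $O(e^{-\gamma t})$. By polarization, $f$ is a linear combination of densities of finite-energy states. ∎

### 5.2 The logical decay rate

Let $D_j=\partial_j+2iA_j$, and define

$$\mathcal E(f)=\frac{h^2}2\sum_j\|D_jf\|^2,\qquad\Gamma=\inf\{\mathcal E(f):f\in H^1(\mu),\ \|f\|=1\}.\tag{19}$$

The operator $H$ of this form is unitarily equivalent to a magnetic Schrödinger operator on $\mathbb R^2$ with smooth bounded coefficients. It is thus essentially self-adjoint on $C_c^\infty$. By Itô's formula, $-H$ agrees there with the generator of the contraction semigroup $Q_t^-$. Hence $Q_t^-=e^{-tH}$, which is the Feynman–Kac–Itô formula [16].

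**Lemma 3** (Ground state energy). *$\Gamma$ is a simple eigenvalue of $H$, the rest of the spectrum lies in $[h/4,\infty)$, and*

$$\frac{\epsilon^3}{2\eta}\,\frac1{(1+h)^4}\le\Gamma\le\frac{\epsilon^3}{2\eta}\Big(\frac{2+h}{2+2h}\Big)^2<\frac h{10}.\tag{20}$$

*Proof.* Note that $b^2h^3=\epsilon^3/\eta$. We have $\nu(\cos^2x)=\frac{2+h}{2+2h}$, and Eq. (17) gives $\nu(x^2)\le\frac h2\nu(\cos^2x)$. The upper bound follows from

$$\Gamma\le\mathcal E(1)=h^2b^2\,\nu(x^2)\,\nu(\cos^2x).$$

Divided by $h$, that bound increases with $h$ and equals $8/(9\pi^2)<1/10$ at $h=2$.

Since $|x|\le\frac\pi2|\sin x|$, we have $|2A|^2\le\frac14(\sin^2y\cos^2x+\sin^2x\cos^2y)\le\frac14$. For $f\perp1$, Eq. (17) then gives

$$\mathcal E(f)^{1/2}\ge\big(\sqrt h-h/\sqrt8\big)\|f\|\ge\tfrac12\sqrt h\,\|f\|.$$

So the spectral subspace of $[0,h/4)$ has dimension exactly one.

For the lower bound, let $f\in C_c^\infty$ with $\|f\|=1$. Put $G^2=\sum_j\|D_jf\|^2$ and $S^2=\int(\sin^2x+\sin^2y)|f|^2d\mu$. We use the integration by parts formula

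$$\int\partial_jF\,d\mu=\Big(1+\frac2h\Big)\int F\tanh z^j\,d\mu.$$

Taking $F=|f|^2\tanh z^j$ and summing over $j$ gives

$$(1+1/h)S^2\le1+SG.\tag{21}$$

Next, $[D_1,D_2]=-2ib\cos x\cos y$, so that

$$2b\cos x\cos y\,|f|^2=2\operatorname{Im}(\overline{D_1f}D_2f)-\partial_1\operatorname{Im}(\bar fD_2f)+\partial_2\operatorname{Im}(\bar fD_1f).$$

Integrate, and use $\cos x\cos y\ge1-\sin^2x-\sin^2y$:

$$2b(1-S^2)\le G^2+(1+2/h)SG.\tag{22}$$

By density, both inequalities hold for the normalized ground state, for which $G=\sqrt{2\Gamma}/h\le b\sqrt h$. Eq. (21) then forces $S\le\sqrt h$. It also gives $1-S^2\ge(1-hSG)/(1+h)$. Insert these bounds in Eq. (22) and use $3b<1$:

$$\frac{2b}{1+h}\le G\sqrt h\Big(1+\frac2h+3b\Big)\le\frac{2(1+h)}{\sqrt h}\,G.$$

Thus $\Gamma=h^2G^2/2\ge b^2h^3/(2(1+h)^4)$. ∎

Write $\Gamma_-=\Gamma$ and let $e_-$ be a normalized ground state of $H$. Write also $\Gamma_+=0$ and $e_+=1$. For $f\in L^2(\mu)$ we have shown

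$$\big\|Q_t^\pm f-e^{-\Gamma_\pm t}\langle e_\pm,f\rangle e_\pm\big\|\le e^{-ht/4}\|f\|.\tag{23}$$

### 5.3 From the diagonal to the state

Let $\omega=\cosh^{0.9}$, and let $\mathcal V$ be the weighted Sobolev space with norm

$$\|\phi\|_{\mathcal V}^2=\sum_j\int\omega(z^j)\big(|\phi|^2+h|\partial_j\phi|^2\big)\,d\mu.$$

Cutoff and mollification show that $C_c^\infty$ is dense in $\mathcal V$. Since $(\cos x)^{-0.9}$ is integrable, Eqs. (3) and (18) give, for unit vectors,

$$\sum_l\|\Psi_l/g\|_{\mathcal V}^2\le Ch^{-1}\mathcal N(|\psi\rangle\langle\psi|).\tag{24}$$

Let $\Lambda\ge1$ be the self-adjoint operator with $\|\Lambda\phi\|=\|\phi\|_{\mathcal V}$. Let $\mathcal B$ be the Banach space of operators $\xi=\Lambda^{-1}\xi'\Lambda^{-1}$ with $\xi'$ trace class, normed by $\|\xi\|_{\mathcal B}=\|\xi'\|_1$. The singular value decomposition of $\xi'$ writes

$$\xi=\sum_n|\phi_n\rangle\langle\chi_n|,\qquad\sum_n\|\phi_n\|_{\mathcal V}\|\chi_n\|_{\mathcal V}=\|\xi\|_{\mathcal B}.\tag{25}$$

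Finally, Eq. (11), Jensen's inequality and $J_t\le1$ give

$$\mathbb E[J_t\,\omega(u_t)]\le e^{-0.9ht}\omega(u_0),\qquad\mathbb E\,\omega(u_t)\le e^{-0.9ht}\omega(u_0)+2.\tag{26}$$

**Lemma 4** (Lyapunov bound). *For $\phi\in\mathcal V$, one has $\mathbb E\|T_t^\pm\phi\|_{\mathcal V}^2\le C\|\phi\|^2+Ce^{-0.88ht}\|\phi\|_{\mathcal V}^2$.*

*Proof.* By density and symmetry, take $\phi\in C_c^\infty$ and consider the term $j=1$. Eqs. (10), (12) and (13) give

$$\mathbb E_\mu\big[|\partial_1\alpha_t|^2\mid\mathcal G_t\big]\le C\Big(1+h\int_0^tJ_r\,dr\Big).$$

The term $j=1$ is therefore at most $C$ times

$$\mathbb E_\mu\big[\omega(u_0)|\phi(z_t)|^2\big]+h\,\mathbb E_\mu\big[\omega(u_0)J_t|\partial_1\phi(z_t)|^2\big]+h\int_0^t\mathbb E_\mu\big[\omega(u_0)J_r|\phi(z_t)|^2\big]dr.$$

By reversibility and Eq. (26), the first two summands total at most $2\|\phi\|^2+e^{-0.9ht}\|\phi\|_{\mathcal V}^2$. In the third, apply the Markov property at time $r$ and reverse time on $[0,r]$. The integrand is at most

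$$e^{-0.9hr}\int\omega(u)\,Q_{t-r}^+|\phi|^2\,d\mu\le2e^{-0.9hr}\|\phi\|^2+e^{-0.9ht}\|\phi\|_{\mathcal V}^2.$$

Integrate in $r$, and use $(1+ht)e^{-0.9ht}\le Ce^{-0.88ht}$. ∎

**Lemma 5** (The diagonal controls the operator). *For $\xi\in\mathcal B$,*

$$\|\mathcal S_t^\pm\xi\|_{\mathcal B}\le C\|\operatorname{diag}\xi\|_{L^1}+Ce^{-0.22ht}\|\xi\|_{\mathcal B}.\tag{27}$$

*Consequently, if $\|Q_t^\pm\operatorname{diag}\xi\|_{L^1}\le Ke^{-ht/5}$ for all $t$, then $\|\mathcal S_t^\pm\xi\|_{\mathcal B}\le C(K+\|\xi\|_{\mathcal B})e^{-ht/5}$.*

*Proof.* Splitting $F,G\in L^2(\mu)$ into their means and centered parts gives

$$\big\||F\rangle\langle G|-\mu(F\bar G)|1\rangle\langle1|\big\|_1\le2(\operatorname{Var}_\mu F)^{1/2}\|G\|+\|F\|(\operatorname{Var}_\mu G)^{1/2}.\tag{28}$$

The flow makes functions nearly constant. Indeed $\partial_1(\phi\circ\Phi_t)=J_t\,\partial_1\phi(z_t)$, so Eq. (17), reversibility and Eq. (26) give

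$$\mathbb E\operatorname{Var}_\mu(\phi\circ\Phi_t)\le e^{-0.9ht}\|\phi\|_{\mathcal V}^2.$$

Apply Eq. (28) to $F=\phi\circ\Phi_t$ and $G=\chi\circ\Phi_t$. Multiply on the left by the unitary $e^{i\alpha_t}$ and on the right by $e^{\mp i\alpha_t}$, and take expectations. This gives

$$\big\|\mathcal S_t^\pm(|\phi\rangle\langle\chi|)-\mathcal R_t(\phi\bar\chi)\big\|_1\le3e^{-0.45ht}\|\phi\|_{\mathcal V}\|\chi\|_{\mathcal V},$$

where $\mathcal R_tf=\mathbb E\big[\mu(f\circ\Phi_t)\,|e^{i\alpha_t}\rangle\langle e^{\pm i\alpha_t}|\big]$. The map $\mathcal R_t$ is linear, and $\|\mathcal R_tf\|_1\le\|f\|_{L^1}$ by invariance of $\mu$. Summing over Eq. (25),

$$\|\mathcal S_t^\pm\xi\|_1\le\|\operatorname{diag}\xi\|_{L^1}+3e^{-0.45ht}\|\xi\|_{\mathcal B}.\tag{29}$$

Now put $\delta=e^{-0.44ht}$ and $L=1+\delta\Lambda$. Lemma 4 and Cauchy–Schwarz give $\|\mathcal S_t^\pm(|\phi\rangle\langle\chi|)\|_{\mathcal B}\le C\|L\phi\|\|L\chi\|$. The singular value decomposition of $L\xi L$ then yields

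$$\|\mathcal S_t^\pm\xi\|_{\mathcal B}\le C\|L\xi L\|_1\le C\|\xi\|_1+3C\delta\|\xi\|_{\mathcal B}.\tag{30}$$

In particular, $\mathcal S_t^\pm$ is uniformly bounded on $\mathcal B$. Apply Eq. (30) at time $t/2$ to $\mathcal S_{t/2}^\pm\xi$, and then Eq. (29). This proves Eq. (27).

For the last claim, choose $t_0$, an absolute multiple of $1/h$, so that the last coefficient in Eq. (27) at time $t_0$ is at most $\frac12e^{-ht_0/5}$. Then $a_n=e^{nht_0/5}\|\mathcal S_{nt_0}^\pm\xi\|_{\mathcal B}$ satisfies $a_{n+1}\le a_n/2+CK$. Uniform boundedness covers the intermediate times. ∎

The diagonal of a finite-energy state need not lie in $L^2(\mu)$, so Eq. (23) does not apply directly. A repeated truncation removes this obstacle.

**Lemma 6** (Asymptotics of the diagonal). *There are linear forms $\ell_\pm$ on $\mathcal B$ such that*

$$\big\|Q_t^\pm\operatorname{diag}\xi-e^{-\Gamma_\pm t}\ell_\pm(\xi)e_\pm\big\|_{L^1}\le Ce^{-ht/4}\|\xi\|_{\mathcal B}.$$

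*Here $\ell_+=\operatorname{Tr}$, and $\ell_-(\xi)=\langle e_-,\operatorname{diag}\xi\rangle$ whenever $\operatorname{diag}\xi\in L^2(\mu)$.*

*Proof.* The estimate identifies $\ell_\pm(\xi)e_\pm$ as the limit of $e^{\Gamma_\pm t}Q_t^\pm\operatorname{diag}\xi$. Linearity and the stated values follow from this. By Eq. (25) and polarization, it suffices to treat $f=|\phi|^2$ with $\|\phi\|_{\mathcal V}\le1$.

Since $\min(1,e^{-ht}\cosh u)\le e^{-0.9ht}\omega(u)$, Lemma 2 gives

$$\|Q_t^+f-\mu(f)\|_{L^1}\le Ce^{-0.9ht}.\tag{31}$$

This settles the sign $+$. For the sign $-$, write $[F]=F/\max(1,|F|)$ and define

$$a_0=[f],\quad r_0=f-a_0,\qquad a_{n+1}=[Q_{1/h}^-r_n],\quad r_{n+1}=Q_{1/h}^-r_n-a_{n+1}.$$

Since $|Q_t^-F|\le Q_t^+|F|$, induction gives $|r_n|\le(Q_{n/h}^+f-1)_+$. As $\mu(f)\le1$, Eq. (31) implies $\|r_n\|_{L^1}\le Ce^{-0.9n}$. Also $|a_n|\le1$, so $\|a_{n+1}\|^2\le\|a_{n+1}\|_{L^1}\le\|r_n\|_{L^1}$. Hence $\|a_n\|\le Ce^{-0.45n}$.

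For $n=\lfloor ht\rfloor$ we have

$$Q_t^-f=Q_{t-n/h}^-r_n+\sum_{m=0}^nQ_{t-m/h}^-a_m.$$

Apply Eq. (23) to each $a_m$, and set $\ell_-=\sum_{m\ge0}e^{\Gamma m/h}\langle e_-,a_m\rangle$. This series converges because $\Gamma<h/10$. The total error is at most

$$Ce^{-0.9n}+C\sum_{m\le n}e^{-(ht-m)/4}e^{-0.45m}+Ce^{-\Gamma t}\sum_{m>n}e^{(\Gamma/h-0.45)m}\le Ce^{-ht/4}.\qquad∎$$

**Theorem 2** (Steady states and exact rate). *Let $\eta=\sqrt\pi$ and $0<\epsilon\eta\le2$. Let $\Gamma$ be given by Eq. (19), so that Eq. (20) holds.*

*(i) There is a density operator $\tau$ on $L^2(\Omega)$ such that, for every initial state, the solution of Eq. (4) converges in trace norm to*

$$\rho_\infty=\tfrac12(\mathrm{Id}\otimes\tau)(\mathrm{Id}+c\,Y\Pi),\qquad c=\operatorname{Tr}(Y\Pi\rho_0).$$

*The steady states are exactly these operators, for $c\in[-1,1]$.*

*(ii) There are linearly independent trace-class operators $\tau_X,\tau_Z$ and linear forms $c_X,c_Z$ such that, for every finite-energy state $\rho_0$ and all $t\ge0$,*

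$$\Big\|\rho_t-\rho_\infty-e^{-\Gamma t}\big(c_X(\rho_0)\tau_X+c_Z(\rho_0)\tau_Z\big)\Big\|_1\le\frac C\epsilon\,\mathcal N(\rho_0)\,e^{-\epsilon\eta t/5}.$$

*(iii) For these states, $\|\rho_t-\rho_\infty\|_1\le C\epsilon^{-1}\mathcal N(\rho_0)e^{-\Gamma t}$. Neither $c_X$ nor $c_Z$ vanishes on all of them, so the rate $\Gamma$ is optimal.*

*Proof.* Let $\xi\in\mathcal B$ and $0\le r\le1/h$. Put $\xi'=e^{\Gamma_\pm r}\mathcal S_r^\pm\xi-\xi$, so that $\|\xi'\|_{\mathcal B}\le C\|\xi\|_{\mathcal B}$. The leading terms of Lemma 6 cancel in $Q_t^\pm\operatorname{diag}\xi'$. Lemma 5 therefore applies to $\xi'$ and gives

$$\big\|e^{\Gamma_\pm(t+r)}\mathcal S_{t+r}^\pm\xi-e^{\Gamma_\pm t}\mathcal S_t^\pm\xi\big\|_{\mathcal B}\le Ce^{(\Gamma_\pm-h/5)t}\|\xi\|_{\mathcal B}.$$

Since $\Gamma_\pm<h/10$, we can sum over steps of length $1/h$. Thus $e^{\Gamma_\pm t}\mathcal S_t^\pm\xi$ has a limit $\mathcal P_\pm\xi$, and

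$$\|\mathcal S_t^\pm\xi-e^{-\Gamma_\pm t}\mathcal P_\pm\xi\|_{\mathcal B}\le Ce^{-ht/5}\|\xi\|_{\mathcal B}.\tag{32}$$

Taking $t=0$ shows that $\|\mathcal P_\pm\|\le C$.

If $\ell_\pm(\xi)=0$, Lemmas 5 and 6 give $\mathcal P_\pm\xi=0$. The forms $\ell_\pm$ are nonzero, since $\langle e_\pm,\phi\bar\chi\rangle\ne0$ for some $\phi,\chi\in C_c^\infty$. Hence $\mathcal P_\pm\xi=\ell_\pm(\xi)\tau_\pm$ for fixed operators $\tau_\pm$, and $\operatorname{diag}\tau_\pm=e_\pm\ne0$. The operator $\tau=\tau_+$ is a state, being the limit of the states $\mathcal S_t^+(|1\rangle\langle1|)$.

The matrices $B=\mathrm{Id},X,Z,Y$ have respective signatures $s(B)=(+,+),(-,+),(+,-),(-,-)$. Write a finite-energy state as $\rho_0=\frac12\sum_BB\otimes\xi_B$, with $\xi_B=\operatorname{Tr}_{\mathbb C^2}(B\rho_0)$. The reflections are isometries of $\mathcal V$, so Eq. (24) gives

$$\|\xi_BR_{s(B)}\|_{\mathcal B}\le Ch^{-1}\mathcal N(\rho_0).$$

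Insert Eq. (32) in Eq. (8). The components $\mathrm{Id}$ and $Y$ evolve under $\mathcal S^+$ and produce $\rho_\infty$, because $\Pi=\mathrm{Id}\otimes R_{(-,-)}$. The components $B=X,Z$ evolve under $\mathcal S^-$ and produce

$$\tau_B=\tfrac12B\otimes\tau_-R_{s(B)},\qquad c_B(\rho_0)=\ell_-(\xi_BR_{s(B)}).$$

This proves (ii) and the bound in (iii). The form $c_B$ is nonzero on $B\otimes|\phi\rangle\langle\chi|R_{s(B)}$ for suitable $\phi,\chi\in C_c^\infty$. That operator is a linear combination of finite-energy states, which completes (iii).

Finite-energy states are dense, and the evolution contracts the trace norm. So the convergence in (i) holds for all states. Every limit is steady, and every steady state is its own limit. Finally, $Y\Pi$ has both eigenvalues $\pm1$, so each $c\in[-1,1]$ occurs. ∎

The steady state is not unique because $Y\Pi$ commutes with both $\mathbf M_j$. It is a conserved quantity in the sense of [17]. The next statement shows that the steady states are close to grid states, and that $\Gamma$ is the logical decoherence rate.

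**Corollary 1** (Logical channel). *Under the assumptions of Theorem 2, let $\rho_0=\varrho_0\otimes|g\rangle\langle g|$, where $\varrho_0$ is a qubit state with Bloch vector $(r_X,r_Y,r_Z)$. Let $\varrho_t$ have Bloch vector $(e^{-\Gamma t}r_X,\,r_Y,\,e^{-\Gamma t}r_Z)$. Then*

$$\sup_{t\ge0}\big\|\rho_t-\varrho_t\otimes|g\rangle\langle g|\big\|_1\le C\epsilon,\qquad\big\|\tau-|g\rangle\langle g|\big\|_1\le C\epsilon.$$

*Proof.* Eqs. (12) and (13), with $\nu(x^2)\le h/2$, give $\mathbb E_\mu|\partial_j\alpha_t|^2\le2b^2h$. Hence $\mathbb E\operatorname{Var}_\mu(e^{\pm i\alpha_t})\le2b^2h^2$ by Eq. (17). Eq. (28) then gives

$$\big\|\mathcal S_t^\pm(|1\rangle\langle1|)-\langle1,Q_t^\pm1\rangle\,|1\rangle\langle1|\big\|_1\le Ch.$$

We have $Q_t^+1=1$. By the spectral theorem and Lemma 3,

$$|\langle1,Q_t^-1\rangle-e^{-\Gamma t}|\le1-|\langle e_-,1\rangle|^2\le4\mathcal E(1)/h\le Ch^2.$$

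Conclude with Eq. (8) and $R_s1=1$. Letting $t\to\infty$ gives the bound on $\tau$. ∎

For the value $\epsilon=0.15$ simulated in [5], Eq. (20) gives $3.7\times10^{-4}\le\Gamma\le7.7\times10^{-4}$. The vacuum is real and even, while $Y$ is Hermitian and purely imaginary, so the vacuum has $c=0$. The magic state observed from the vacuum in [5, Fig. 1] is therefore metastable, and the true limit is $\frac12\mathrm{Id}\otimes\tau$.

## 6 Exact conservation of a qubit

The decay above comes from the factors $Z$ and $X$ in Eq. (5): each quantum jump applies a logical Pauli operator. With a larger $\eta$, a whole qubit escapes this effect.

**Corollary 2.** *For $\eta=\sqrt{2\pi}$ and any $\epsilon>0$, there are three observables that obey the Pauli relations and whose expectations are constant along every solution of Eq. (4).*

*Proof.* The semigroup $\mathcal S^+$ preserves the trace. By Eq. (8), the observable $B\otimes R_s$ is then conserved whenever $B$ has signature $s=(+,+)$ or $(-,-)$. For $d=4$, the matrices $Z$ and $X$ commute and have four one-dimensional joint eigenspaces. So some Hermitian unitary $B$ anticommutes with both. Take $Z\otimes\mathrm{Id}$, $B\otimes R_{(-,-)}$ and $-iZB\otimes R_{(-,-)}$. ∎

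## 7 CONCLUDING REMARKS

For small $\epsilon$, the two-dissipator GKP qubit has two time scales. The grid forms at a rate of order $\epsilon$. The logical $X$ and $Z$ coordinates then decay at the rate $\Gamma\sim\epsilon^3/(2\sqrt\pi)$, while $Y\Pi$ is conserved. The lifetime of the qubit is thus only polynomial in $1/\epsilon$, even without photon loss.

The rates $\Gamma$ for states and $\epsilon\eta$ for periodic observables are optimal, and so is the energy threshold $\epsilon\eta=2$. We do not claim that the factor $1/5$ in the remainder of Theorem 2 is optimal. Photon loss and the qunaught $\eta=\sqrt{\pi/2}$ do not fit Eq. (5) and are not covered.

## APPENDIX

### A. Proof of Proposition 1

Write $m_j^\pm=h(\partial_j\pm iA_j)$ and $m_j=m_j^+$. Expand $\rho$ on a basis of matrices of definite signature. By Eq. (5), the coefficient $\xi$ of a matrix of signature $s$ must solve

$$\dot\xi=\sum_j\Big(s_jm_j\xi m_j^\dagger-\tfrac12\{m_j^\dagger m_j,\xi\}\Big).\tag{33}$$

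*Existence.* Let $\varsigma=s_1s_2$. From the form of $A$, we have $R_sm_jR_s=s_jm_j^\varsigma$. So Eq. (33) is equivalent to the following equation for $\tilde\xi=\xi R_s$:

$$\frac{d\tilde\xi}{dt}=\sum_j\Big(m_j\tilde\xi m_j^{\varsigma\dagger}-\tfrac12m_j^\dagger m_j\tilde\xi-\tfrac12\tilde\xi m_j^{\varsigma\dagger}m_j^\varsigma\Big).$$

Put $\nabla_j'=\partial_{z'^j}-i\varsigma A_j(z')$. For the kernel $F(z,z')$ of $\tilde\xi$ with respect to $\mu$, this reads

$$\partial_tF=\sum_j\Big[\frac{h^2}2(\nabla_j+\nabla_j')^2-h\beta\big(\tanh z^j\,\nabla_j+\tanh z'^j\,\nabla_j'\big)\Big]F.$$

This is Kolmogorov's backward equation for two copies of Eq. (6) driven by the same $W$, applied to the function $e^{i(\alpha-\varsigma\alpha')}F(z,z')$. For $F_0=\phi\otimes\bar\chi$ with $\phi,\chi\in C_c^\infty$, it is therefore solved by the kernel of $\mathcal S_t^\varsigma(|\phi\rangle\langle\chi|)$. This operator is trace-norm continuous in $t$ by dominated convergence. By contractivity, Eq. (8) thus defines, for every trace-class initial value, a continuous family satisfying Eq. (4) against $C_c^\infty$ test vectors.

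Multiplication by $(d\mu/dz)^{1/2}$ maps $L^2(\mu)$ onto $L^2(\mathbb R^2)$ and turns $m_j$ into $h\nabla_j+\beta\tanh z^j$. A Schwartz vector becomes $\Psi\sqrt{\cos x\cos y}$, which belongs to $H^2(\mathbb R^2)$. The operators $m_j^\dagger$ and $m_j^\dagger m_j$ are bounded from $H^2$ to $L^2$, and $C_c^\infty$ is dense in $H^2$. So the equation holds against all Schwartz vectors.

*Uniqueness.* In this last representation, the kernel of any solution of Eq. (33) is continuous in $t$ with values in $L^2(\mathbb R^4)$. With now $\nabla_j'=\partial_{z'^j}-iA_j(z')$, it satisfies, in distributions,

$$\partial_tF=\mathcal KF:=\frac{h^2}2\sum_j(\nabla_j+s_j\nabla_j')^2F+VF+UF.$$

Here $V$ is a real vector field and $U$ is a function, both bounded with bounded derivatives. The operators $\nabla_j+s_j\nabla_j'$ are skew-symmetric. Hence $\operatorname{Re}\langle F,\mathcal KF\rangle\le C_h\|F\|_{L^2}^2$ on $H^2$, for some constant $C_h$.

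Let $F^\delta$ be a spatial mollification of $F$. The second-order part of $\mathcal K$ has constant coefficients. Friedrichs' commutator lemma thus gives $\partial_tF^\delta=\mathcal KF^\delta+r^\delta$, with $r^\delta\to0$ in $L^1_{\rm loc}([0,\infty);L^2)$. By Grönwall's inequality, $F_0=0$ implies $F=0$.

*Positivity.* Reflecting Eq. (6) shows that $T_t^+(s_1W^1,s_2W^2)=R_sT_t^\varsigma(W)R_s$. Terms of different parities have zero cross expectation, so

$$\sum_{a,c}s_1^as_2^c\,\mathbb E|T_t^{ac}\phi\rangle\langle T_t^{ac}\chi|=\mathbb E|T_t^+\phi\rangle\langle R_sT_t^\varsigma R_s\chi|.$$

Thus Eqs. (7) and (8) define the same map. It is completely positive by Eq. (7), and it preserves the trace because $\sum_{a,c}\mathbb E\|T_t^{ac}\phi\|^2=\|\phi\|^2$. ∎

### B. Proof of Theorem 1

The Fourier transform maps $(\mathbf M_1,\mathbf M_2)$ to $(\mathbf M_2,-\mathbf M_1)$ and so preserves Eq. (4). It therefore suffices to prove each statement with $\operatorname{Tr}(\mathbf p^2\rho)$ in place of $\mathcal N(\rho)$. For the upper bound, the two quadratures are then combined by Minkowski's inequality. Put $\nabla_x=\partial_x+iby/2$.

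*Upper bound.* By density, lower semicontinuity and Minkowski's inequality, we may start from a unit Schwartz vector $\Psi=g\phi$. Let $\Psi^t=g\,T_t^+\phi$ and

$$\zeta=g^{-1}\nabla_x\Psi=\cosh u\,\nabla_1\phi-h^{-1}\sinh u\,\phi.$$

Eq. (12) gives $\nabla_1T_t^+\phi=e^{i\alpha_t}\big(J_t(\nabla_1\phi)(z_t)-ibI_t\phi(z_t)\big)$. Hence

$$g^{-1}\nabla_x\Psi^t=e^{i\alpha_t}\Big[\tilde k_t\,\zeta(z_t)+\big(h^{-1}\Delta_t-ibI_t\cosh u_0\big)\phi(z_t)\Big],\tag{34}$$

where $\tilde k_r=k_r\cosh u_0$ and $\Delta_t=J_t\cosh u_0\tanh u_t-\sinh u_0$. We bound the three coefficients conditionally on $z_t$.

Time reversal on $[0,r]$ and Eq. (11) give $\mathbb E_\mu[\tilde k_r^2\mid z_r]\le e^{-\lambda r}$. By the Markov property, the same bound holds given $z_t$, for $t\ge r$. Multiply the first bound of Eq. (13) by $b\cosh u_0$ and use Minkowski's inequality:

$$\mathbb E_\mu[b^2I_t^2\cosh^2u_0\mid z_t]^{1/2}\le\frac{bh}{\sqrt\lambda}+\frac{bh(1+h)}\lambda=\frac\kappa{\sqrt\lambda}.$$

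Under time reversal, $\Delta_t$ becomes $\hat\Delta_t=J_t\cosh u_t\tanh u_0-\sinh u_t$, which starts at $0$. Eq. (14) and $d\sinh u_t=-h\sinh u_t\,dt+h\cosh u_t\,dW_t^1$ give

$$d\hat\Delta_t=-h\hat\Delta_t\,dt+h\big(\hat\Delta_t\tanh u_t-\operatorname{sech}u_t\big)dW_t^1.$$

The square of the last bracket is at most $\hat\Delta_t^2+1$. So $\frac d{dt}\mathbb E\hat\Delta_t^2\le-\lambda\,\mathbb E\hat\Delta_t^2+h^2$, and $\mathbb E_\mu[\Delta_t^2\mid z_t]\le h^2/\lambda$.

Since $\Delta_t$ and $I_t$ are real, Eq. (34) now yields

$$\big(\mathbb E\|\nabla_x\Psi^t\|_{L^2(\Omega)}^2\big)^{1/2}\le e^{-\lambda t/2}\|\nabla_x\Psi\|_{L^2(\Omega)}+\sqrt{(1+\kappa^2)/\lambda}.\tag{35}$$

It remains to check the matching condition (2). Let $u_0\to\pm\infty$ with $y_0$ fixed. Then $u_t-u_0\to hW_t^1\mp h\beta t$, and $\alpha_t\to\mp\frac{b\pi}4(y_t-y_0)$ in probability. The boundary traces, which exist by Eq. (35), are therefore

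$$\gamma_\pm\Psi^t(y_0)=e^{\pm W_t^1-\beta t}\Big(\frac{\cos y_0}{\cos y_t}\Big)^{1/h}\gamma_\pm\Psi(y_t).$$

So $g\,T_t^{ac}\phi$ satisfies Eq. (2) up to the sign $(-1)^a$. The factor $X^c$ preserves this relation, and $Z^a$ removes the sign. Each $gK_t^{ac}\phi$ thus lies almost surely in the domain of $\mathbf p$. By Eqs. (1) and (7) and orthogonality of the parities,

$$\operatorname{Tr}(\mathbf p^2\rho_t)=\eta^2\,\mathbb E\|\nabla_x\Psi^t\|_{L^2(\Omega)}^2.$$

With Eq. (35), this is the upper bound.

*Lower bound.* Let $a\in C_c^\infty(-\frac\pi2,\frac\pi2)$ be real. Expanding $\|(\nabla_x+a(x))\Psi\|_{L^2(\Omega)}^2\ge0$ gives $\mathbf p^2\ge\eta^2(a'-a^2)(x)$ as quadratic forms. By Lemma 2 and an integration by parts,

$$\liminf_{t\to\infty}\operatorname{Tr}(\mathbf p^2\rho_t)\ge\eta^2\,\nu(a'-a^2)=\eta^2\,\nu\Big(\frac2h\,a\tan x-a^2\Big).$$

The supremum over $a$ is $\eta^2h^{-2}\nu(\tan^2x)$. It equals $\eta^2/\lambda$ for $h<2$ and is infinite for $h\ge2$. ∎
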